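# A SHORT PROOF OF THE DYNAMIC REGRET BOUND FOR ONLINE SUBMODULAR MAXIMIZATION OVER TIME-VARYING DIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the regret analysis of Push–Sum Online Surrogate Mirror Ascent (POSMA), an algorithm of Anonymous (2026) for multi-agent online submodular maximization over $B$-strongly connected digraphs. The original proof of its dynamic $\frac{1-e^{-\bar c}}{\bar c}$-regret bound compares every agent with a network average and relies on the geometric convergence of products of stochastic matrices. We prove the same theorem, with the same constants, without either device. Communication and ascent are treated as a single proximal step. The optimality condition of this step leaves a quadratic remainder, and a path argument shows that the remainder pays for the disagreement among the agents. The proof uses four elementary lemmas, all proved here. It also yields a stronger bound, which involves neither the agreement rate $\lambda=(1-N^{-NB})^{1/B}$ nor the smoothness constant of the surrogate.

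## 1 INTRODUCTION

In multi-agent online submodular maximization, each agent repeatedly chooses one action, and the team is rewarded by a submodular function that is revealed afterwards. The model describes coordination tasks such as multi-robot target tracking (Xu et al., 2023). For a fixed monotone objective under a matroid constraint, the multilinear extension leads to the approximation ratio $1-\frac1e$ (Calinescu et al., 2011). The ratio improves to $\frac{1-e^{-\bar c}}{\bar c}$ when the curvature is at most $\bar c$ (Vondrák, 2010).

Using a non-oblivious surrogate (Filmus & Ward, 2014; Zhang et al., 2022), Zhang et al. (2025) attained the latter ratio online over a fixed undirected graph. Anonymous (2026), hereafter *the source paper*, extended this guarantee to time-varying digraphs by means of Push–Sum (Kempe et al., 2003). Its proof follows the usual pattern of distributed optimization (Nedić & Olshevsky, 2015; Shahrampour & Jadbabaie, 2018): a consensus bound is derived from a mixing rate and then inserted into a regret inequality. Lin & Liu (2023) analyze subgradient-push with a Lyapunov function built from the Push–Sum weights, but their bounds still rest on geometric mixing. The reductions of Wan et al. (2026) for decentralized submodular maximization likewise require a consensus property of the underlying algorithm.

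The source paper's proof, the only one known to us, uses fourteen lemmas, seven of them quoted from earlier work. Two tasks account for most of its length. **(1) Bounding the consensus error.** The perturbed Push–Sum recursion is expanded back to the first round, and each coefficient is estimated with a theorem on matrix products. **(2) Passing through the network average.** Regret is analyzed at a weighted average of the policies, so errors must be transferred among this average, the local policies, the aggregated policies and the executed policy.

We remove both tasks. The closest precedent is the Lyapunov analysis of consensus, in which averaging decreases a weighted quadratic function by an explicit sum of squares (Nedić et al., 2009; Touri & Nedić, 2014). In particular, Nedić & Liu (2014, Lemmas 2 and 3) bound this decrease from below along a path and deduce a geometric rate. We keep the decrease inside the regret inequality, so no rate is needed. The contributions are the following.

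- We give a **self-contained proof of the main theorem of the source paper** (Theorem 2 below), for all horizons, norms and step sizes that it allows. The network is handled by one optimality condition and one application of the Cauchy–Schwarz inequality.
- We obtain a **stronger regret bound** from the same argument (Theorem 1). For a constant step size $\eta$, the coefficient of $T\eta$ falls from at least $8N^{NB+2}G^2/\gamma$ to $N^2(N+1)^2B^2G^2/\gamma$. Here $G$ bounds the gradients and $\gamma$ is the infimum of the Push–Sum weights.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Preliminaries

**Notations.** We write $[T]=\{1,\dots,T\}$. A norm $\|\cdot\|$ with dual $\|\cdot\|_*$ is fixed throughout. The indicator vector of a set $\mathcal S$ is $\mathbf 1_{\mathcal S}$, the entrywise product is $\odot$, and the symmetric difference is $\Delta$. Inequalities between vectors are entrywise.

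**Time-varying $B$-strongly connected digraphs.** The agents $\mathcal N=[N]$, $N\ge2$, communicate over digraphs $(\mathcal N,\mathcal E_t)$, $t\ge1$. Any $B$ consecutive digraphs have a strongly connected union. In round $t$, agent $j$ divides its message equally among itself and its out-neighbors, and $[\mathbf A(t)]_{ij}$ is the share received by agent $i$. Thus $\mathbf A(t)$ is column-stochastic, its diagonal is positive, and its positive entries are at least $1/N$. The Push–Sum weights and their infimum are
$$w_{1,i}=1,\qquad w_{t+1,i}=\sum_j[\mathbf A(t)]_{ij}w_{t,j},\qquad \gamma=\inf_{t,i}w_{t,i}\le1 .$$
Column stochasticity gives $\sum_iw_{t,i}=N$.

It is standard that $\gamma\ge N^{-k}>0$ for $k=(N-1)B$. For $t\le k$, the self-weights give $w_{t,i}\ge N^{-k}$. For $t>k$, some agent has weight at least $1$ at time $t-k$. The set of agents that this weight has reached grows every $B$ rounds until it equals $\mathcal N$, and each round loses a factor of at most $N$.

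**Submodularity, monotonicity, and curvature.** The agents have disjoint, nonempty, finite action sets $\mathcal V_i$, whose union $\mathcal V$ has $n$ elements. Let $f:2^{\mathcal V}\to\mathbb R_+$ be normalized, meaning $f(\emptyset)=0$, and consider its marginal gains $f(\mathcal S\cup\{a\})-f(\mathcal S)$ for $a\notin\mathcal S$. The function is monotone if these gains are nonnegative, and submodular if they are nonincreasing in $\mathcal S$. It has curvature at most $\bar c\in(0,1]$ if they are at least $(1-\bar c)f(\{a\})$.

### 2.2 Problem Formulation

In round $t$, agent $i$ plays $a_{t,i}\in\mathcal V_i$, and the team earns $f_t(\mathcal A_t)$, where $\mathcal A_t=\{a_{t,i}:i\in\mathcal N\}$. As in the source paper, the objectives and the graphs do not depend on the randomness of the algorithm.

**Dynamic $\alpha$-regret.** Let $\mathcal A_t^*$ maximize $f_t$ among the sets having at most one element in each $\mathcal V_i$. We study
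$$\mathrm{Reg}_\alpha(T)=\sum_{t=1}^T\big(\alpha f_t(\mathcal A_t^*)-f_t(\mathcal A_t)\big),\qquad \alpha=\frac{1-e^{-\bar c}}{\bar c}\le1 .$$

### 2.3 Multilinear Extension, Surrogate Gradient, and Bregman Divergence

Policies belong to $\mathcal C=\{\mathbf x\in[0,1]^n:\sum_{a\in\mathcal V_i}x_a\le1\text{ for all }i\}$.

**Definition 1 (Multilinear extension).** Write $\mathcal R\sim\mathbf x$ for a random set containing each $a$ independently with probability $x_a$. The multilinear extension of $f$ is $F(\mathbf x)=\mathbb E_{\mathcal R\sim\mathbf x}[f(\mathcal R)]$. It is affine in each coordinate, so
$$\partial_aF(\mathbf x)=\mathbb E_{\mathcal R\sim\mathbf x}\big[f(\mathcal R\cup\{a\})-f(\mathcal R\setminus\{a\})\big].\tag{1}$$

**Definition 2 (Surrogate gradient; Zhang et al., 2025).** Set $\nabla\widehat F(\mathbf x)=\int_0^1e^{\bar c(z-1)}\nabla F(z\mathbf x)\,\mathrm dz$. To estimate it, draw $z\in[0,1]$ with density $e^{\bar c(z-1)}/\alpha$, draw $\mathcal R\sim z\mathbf x$, and put
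$$[\widetilde\nabla F(\mathbf x)]_a=\alpha\big(f(\mathcal R\cup\{a\})-f(\mathcal R\setminus\{a\})\big).\tag{2}$$
By (1), this estimate is unbiased.

**Definition 3 (Bregman divergence).** For a differentiable potential $\psi$, set $\mathcal D_\psi(\mathbf x,\mathbf y)=\psi(\mathbf x)-\psi(\mathbf y)-\langle\nabla\psi(\mathbf y),\mathbf x-\mathbf y\rangle$.

## 3 PUSH–SUM ONLINE SURROGATE MIRROR ASCENT ALGORITHM

Let $m_{ij}(t)=[\mathbf A(t)]_{ij}w_{t,j}$ be the weight sent from $j$ to $i$ in round $t$. Then
$$\sum_im_{ij}(t)=w_{t,j},\qquad \sum_jm_{ij}(t)=w_{t+1,i},\qquad m_{ij}(t)\ge\frac\gamma N\ \text{ if } i=j \text{ or }(j,i)\in\mathcal E_t.\tag{3}$$
In this notation, the algorithm of the source paper reads as follows.

**Algorithm 1 (POSMA; Anonymous, 2026).** Start from $\mathbf x_{1,i}=\mathbf 1_{\mathcal V_i}/|\mathcal V_i|$. In round $t$, each agent $i$ takes four steps, using fresh independent randomness.

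1. Play $a\in\mathcal V_i$ with probability proportional to $[\mathbf x_{t,i}]_a$, or uniformly if these entries all vanish.
2. Aggregate $\mathbf y_{t+1,i}=\sum_jm_{ij}(t)\,\mathbf x_{t,j}/w_{t+1,i}$.
3. Sample $\mathbf g_{t,i}=\widetilde\nabla F_t(\mathbf x_{t,i})\odot\mathbf 1_{\mathcal V_i}$.
4. Among the $\mathbf x\in\mathcal C$ that agree with $\mathbf y_{t+1,i}$ outside $\mathcal V_i$, let $\mathbf x_{t+1,i}$ minimize
$$w_{t+1,i}\,\mathcal D_\psi(\mathbf x,\mathbf y_{t+1,i})-\eta_t\langle\mathbf g_{t,i},\mathbf x\rangle.\tag{4}$$

**Remark 1 (Feasibility).** Step 2 forms a convex combination, so all iterates lie in $\mathcal C$ by induction. When $\psi$ is separable, (4) splits over the blocks $\mathcal V_k$, and $\mathbf y_{t+1,i}$ is optimal on every block $k\ne i$. Hence $\mathbf x_{t+1,i}$ minimizes (4) over all of $\mathcal C$.

## 4 $\alpha$-REGRET GUARANTEES

The hypotheses are those of the source paper. All points range over $\mathcal C$.

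**Assumption 1 (Potential function).** We have $\psi(\mathbf x)=\sum_ag(x_a)$ with $g\in C^1[0,1]$, and $\psi$ is $1$-strongly convex, so that $\mathcal D_\psi(\mathbf x,\mathbf y)\ge\frac12\|\mathbf x-\mathbf y\|^2$.

**Assumption 2 (Symmetry and convexity).** The divergence $\mathcal D_\psi$ is symmetric, and it is convex in its second argument.

**Assumption 3 (Lipschitz continuity).** For some $K>0$, $|\mathcal D_\psi(\mathbf x,\mathbf z)-\mathcal D_\psi(\mathbf y,\mathbf z)|\le K\|\mathbf x-\mathbf y\|$.

**Assumption 4 (Gradient estimates and regularity).** For some $G>0$ and every $t$, $\|\nabla F_t(\mathbf x)\|_*\le G$. The unbiased estimate $\widetilde\nabla F_t$ has second moment at most $G^2$ in $\|\cdot\|_*$, and $\nabla\widehat F_t$ is $L_g$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. The last two bounds also hold after restriction to any block $\mathcal V_i$.

Let $D$ be the diameter of $\mathcal C$ in $\|\cdot\|$, and let $R\ge\max\{\sup_{\mathbf x\in\mathcal C}\|\mathbf x\|,D,\sqrt{KD}\}$. Let $C_2$ satisfy $\|\cdot\|\le C_2\|\cdot\|_1$, as in Zhang et al. (2025) and in equation (70) of the source paper.

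**Theorem 1 (Proof in Appendix B).** Let Assumptions 1–4 hold, and let every $f_t$ be normalized, monotone and submodular with curvature at most $\bar c$. Run POSMA with deterministic step sizes $\eta_1\ge\dots\ge\eta_T>0$, and put $M=N^2(N+1)^2B^2G^2/\gamma$. Then
$$\mathbb E[\mathrm{Reg}_\alpha(T)]\le\frac{NR^2}{\eta_T}+\sum_{t=1}^{T-1}\frac{KNC_2}{\eta_t}|\mathcal A_{t+1}^*\Delta\mathcal A_t^*|+\sum_{t=1}^T\min\{GR,\,M\eta_t\}.\tag{5}$$

**Remark 2 (Use of the assumptions).** Of the bounds in Assumption 4, the proof needs only $\|\nabla F_t(\mathbf 0)\|_*\le G$. It does use the symmetry in Assumption 2, which the source paper assumes but does not appear to exploit. We make no claim about asymmetric divergences, which lie outside the source paper's theorem.

A term-by-term comparison now gives the main theorem of the source paper. The values of $\beta$ and $\lambda$ below are those fixed in its Lemma 9.

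**Theorem 2 (Theorem 1 of Anonymous, 2026; proof in Appendix C).** Let $\beta=4$ and $\lambda=(1-N^{-NB})^{1/B}$. Under the hypotheses of Theorem 1,
$$\begin{aligned}\mathbb E[\mathrm{Reg}_\alpha(T)]\le{}&\frac{NR^2}{\eta_T}+\sum_{t=1}^{T-1}\frac{KNC_2}{\eta_t}|\mathcal A_{t+1}^*\Delta\mathcal A_t^*|\\&+\frac{2\beta N(L_gD+(1+C_2)G)}{\gamma}\sum_{t=1}^T\Big(NR\lambda^{t-2}+NG\sum_{s=1}^{t-1}\lambda^{t-s-2}\eta_s\Big)\\&+\Big[\frac{NG(4L_gD+4C_2G)}2+\frac{NG^2}{2\gamma}\Big]\sum_{t=1}^T\eta_t.\end{aligned}\tag{6}$$

For a constant step size $\eta$, the right side of (5) is at most $N(R^2+KC_2C_T)/\eta+MT\eta$, where $C_T=\sum_{t<T}|\mathcal A_{t+1}^*\Delta\mathcal A_t^*|$. Equating the two terms proves the following.

**Corollary 1.** Under the hypotheses of Theorem 1, the step size $\eta_t=\sqrt{N(R^2+KC_2C_T)/(MT)}$ gives
$$\frac{\mathbb E[\mathrm{Reg}_\alpha(T)]}T\le2N(N+1)BG\sqrt{\frac{N(R^2+KC_2C_T)}{\gamma T}}.$$

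**Remark 3.** The corresponding corollary of the source paper contains the factor $(\lambda(1-\lambda))^{-1/2}\ge N^{NB/2}$, which is replaced here by a factor of order $NB$. Both bounds contain $\gamma^{-1/2}$, for which the general estimate of Section 2.1 is still exponential.

## 5 CONCLUSION

The regret guarantee of POSMA does not require a separate consensus analysis. The potential that measures the distance to the optimal actions also loses a quadratic amount whenever communicating agents disagree. Retaining this amount proves the theorem of the source paper and removes $\lambda$ and $L_g$ from the bound. We have not determined whether the dependence on $\gamma$ is necessary.

## REFERENCES

Anonymous. Distributed policy learning for online submodular maximization over time-varying directed graphs. Submitted to ICLR 2027, 2026.

J.-D. Boissonnat, F. Nielsen, and R. Nock. Bregman Voronoi diagrams: Properties, algorithms and applications. INRIA Research Report RR-6154, 2007.

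G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.

Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2), 2014.

R. Iyer, S. Jegelka, and J. Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. In *NeurIPS*, 2013.

D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. In *FOCS*, 2003.

Y. Lin and J. Liu. An analysis tool for push-sum based distributed optimization. arXiv:2304.09443, 2023.

A. Nedić and J. Liu. Lyapunov approach to consensus problems. arXiv:1407.7585, 2014.

A. Nedić and A. Olshevsky. Distributed optimization over time-varying directed graphs. *IEEE Transactions on Automatic Control*, 60(3), 2015.

A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Transactions on Automatic Control*, 54(11), 2009.

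A. Nedić, A. Olshevsky, and C. A. Uribe. Distributed learning for cooperative inference. arXiv:1704.02718, 2017.

S. Shahrampour and A. Jadbabaie. Distributed online optimization in dynamic environments using mirror descent. *IEEE Transactions on Automatic Control*, 63(3), 2018.

B. Touri and A. Nedić. Product of random stochastic matrices. *IEEE Transactions on Automatic Control*, 59(2), 2014.

J. Vondrák. Submodularity and curvature: The optimal algorithm. *RIMS Kôkyûroku Bessatsu*, B23, 2010.

Y. Wan, Y. Shen, D. Yu, B. Xue, and M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502, 2026.

Z. Xu, H. Zhou, and V. Tzoumas. Online submodular coordination with bounded tracking regret: Theory, algorithm, and applications to multi-robot coordination. *IEEE Robotics and Automation Letters*, 8(4), 2023.

Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*, 2022.

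Q. Zhang, Z. Wan, Y. Yang, L. Shen, and D. Tao. Near-optimal online learning for multi-agent submodular coordination: Tight approximation and communication efficiency. In *ICLR*, 2025. arXiv:2502.05028.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A USEFUL LEMMAS

The two lemmas of this section are known, and we prove them for completeness. For Lemma 1, see Boissonnat et al. (2007). Parts (a) and (b) of Lemma 2 appear in Zhang et al. (2025), and part (c) is a standard estimate. The gradient inequality behind (a) goes back to Vondrák (2010), and we derive it from the curvature decomposition used by Iyer et al. (2013).

**Lemma 1 (Symmetric divergences are quadratic).** Under Assumptions 1 and 2, there is $\kappa>0$ such that $\mathcal D_\psi(\mathbf x,\mathbf y)=\frac\kappa2\|\mathbf x-\mathbf y\|_2^2$ on $\mathcal C$, and $\|\mathbf v\|^2\le\kappa\|\mathbf v\|_2^2$ on $\mathbb R^n$.

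*Proof.* Symmetry along a coordinate axis says that $2(g(s)-g(r))=(s-r)(g'(s)+g'(r))$ for $r,s\in[0,1]$. Add this identity for the pairs $(0,s)$ and $(s,1)$, and subtract it for $(0,1)$. The result is $g'(s)=(1-s)g'(0)+sg'(1)$, which gives the first claim with $\kappa=g'(1)-g'(0)$. The second claim, and with it $\kappa>0$, follows from strong convexity and scaling, since $\mathcal C$ has nonempty interior. □

**Lemma 2 (Submodular estimates).** Let $f$ be normalized, monotone and submodular with curvature at most $\bar c$. Let $\boldsymbol\ell=\nabla F(\mathbf 0)$, so that $\ell_a=f(\{a\})$, and let $\mathbf x,\mathbf y\in\mathcal C$.

(a) For every $\mathcal S\subseteq\mathcal V$, we have $\alpha f(\mathcal S)-F(\mathbf x)\le\langle\nabla\widehat F(\mathbf x),\mathbf 1_{\mathcal S}-\mathbf x\rangle$.

(b) If the actions $a_i\in\mathcal V_i$ are independent and $\Pr(a_i=a)\ge x_a$ for all $a\in\mathcal V_i$, then $\mathbb E[f(\{a_1,\dots,a_N\})]\ge F(\mathbf x)$.

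(c) Every entry of $\nabla\widehat F(\mathbf x)-\nabla\widehat F(\mathbf y)$ has absolute value at most $\frac12\sum_b\ell_b|x_b-y_b|$.

*Proof.* (a) Write $\ell(\mathcal S)=\sum_{a\in\mathcal S}\ell_a$. The set function $h=f-(1-\bar c)\ell$ is submodular, and it is monotone by the curvature bound. Also $h\le\bar cf$, since $f\le\ell$. For every set $\mathcal R$, therefore,
$$\sum_{a\in\mathcal S}\big(h(\mathcal R\cup\{a\})-h(\mathcal R\setminus\{a\})\big)\ge h(\mathcal R\cup\mathcal S)-h(\mathcal R)\ge h(\mathcal S)-\bar cf(\mathcal R).$$
Add $(1-\bar c)\ell(\mathcal S)$ to both sides and average over $\mathcal R\sim z\mathbf x$. By (1), this gives $\langle\nabla F(z\mathbf x),\mathbf 1_{\mathcal S}\rangle\ge f(\mathcal S)-\bar cF(z\mathbf x)$. Hence
$$e^{\bar c(z-1)}\langle\nabla F(z\mathbf x),\mathbf 1_{\mathcal S}-\mathbf x\rangle\ge e^{\bar c(z-1)}f(\mathcal S)-\frac{\mathrm d}{\mathrm dz}\big[e^{\bar c(z-1)}F(z\mathbf x)\big].$$
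Integrate over $[0,1]$ and use $F(\mathbf 0)=0$.

(b) Draw $\mathcal R\sim\mathbf x$ independently of the actions, and replace $\mathcal R\cap\mathcal V_i$ by $\{a_i\}$ for one $i$ at a time. Condition on the current set $\mathcal W$ outside $\mathcal V_i$, and let $\mu_a=f(\mathcal W\cup\{a\})-f(\mathcal W)\ge0$. Before the replacement, the expected value is at most $f(\mathcal W)+\sum_{a\in\mathcal V_i}x_a\mu_a$ by submodularity. Afterwards it equals $f(\mathcal W)+\sum_{a\in\mathcal V_i}\Pr(a_i=a)\mu_a$, which is no smaller.

(c) On $[0,1]^n$, the function $\partial_bF$ takes values in $[0,\ell_b]$ and is affine in $x_a$. Thus $|\partial_a\partial_bF|\le\ell_b$, and so $|\partial_aF(z\mathbf x)-\partial_aF(z\mathbf y)|\le z\sum_b\ell_b|x_b-y_b|$. Integrate against $e^{\bar c(z-1)}\le1$. □

## B PROOF OF THEOREM 1

For the analysis only, continue the updates beyond round $T$ with $\mathbf g_{t,i}=\mathbf 0$, $\eta_t=\eta_T$ and $\mathcal A_t^*=\mathcal A_T^*$. Define the potential and the remainder by
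$$\Phi_t(\mathbf u)=\sum_iw_{t,i}\,\mathcal D_\psi(\mathbf u,\mathbf x_{t,i}),\qquad Q_t=\sum_{i,j}m_{ij}(t)\,\mathcal D_\psi(\mathbf x_{t+1,i},\mathbf x_{t,j})\ge0 .$$
The potential is that of the source paper, whose use of Jensen's inequality discards the part of $Q_t$ that records disagreement. To retain it, we write the update with a sum of divergences to the neighbors, a form also used by Nedić et al. (2017). The next two lemmas hold for every realization of the randomness.

**Lemma 3 (One round).** For every $t\ge1$ and $\mathbf u\in\mathcal C$,
$$\eta_t\sum_i\langle\mathbf g_{t,i},\mathbf u-\mathbf x_{t+1,i}\rangle+Q_t\le\Phi_t(\mathbf u)-\Phi_{t+1}(\mathbf u).$$

*Proof.* By Lemma 1, the quadratic function
$$J_i(\mathbf x)=\sum_jm_{ij}(t)\,\mathcal D_\psi(\mathbf x,\mathbf x_{t,j})-\eta_t\langle\mathbf g_{t,i},\mathbf x\rangle$$
has the same gradient as (4), namely $\kappa w_{t+1,i}(\mathbf x-\mathbf y_{t+1,i})-\eta_t\mathbf g_{t,i}$. By Remark 1, it is therefore minimized over $\mathcal C$ at $\mathbf x_{t+1,i}$. In the expansion of $J_i(\mathbf u)$ about this point, the linear term is nonnegative, so
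$$J_i(\mathbf u)\ge J_i(\mathbf x_{t+1,i})+w_{t+1,i}\,\mathcal D_\psi(\mathbf u,\mathbf x_{t+1,i}).$$
Sum over $i$ and use $\sum_im_{ij}(t)=w_{t,j}$. □

**Lemma 4 (One window).** Let $[\boldsymbol\delta_t]_a$ be the maximum minus the minimum of $[\mathbf x_{\tau,i}]_a$ over $i\in\mathcal N$ and $t\le\tau\le t+B$. Then
$$\|\boldsymbol\delta_t\|^2\le\frac{4N^2B}\gamma\sum_{\tau=t}^{t+B-1}Q_\tau .$$

*Proof.* Form an undirected graph on these pairs $(\tau,i)$ by joining $(\tau,j)$ to $(\tau+1,i)$ whenever $i=j$ or $(j,i)\in\mathcal E_\tau$. All copies of one agent are linked, and $\mathcal E_t\cup\dots\cup\mathcal E_{t+B-1}$ links the agents, so the graph is connected. For each $a$, a simple path with fewer than $N(B+1)\le2NB$ edges thus joins a maximizing pair to a minimizing pair. The Cauchy–Schwarz inequality along this path and the lower bound in (3) give
$$[\boldsymbol\delta_t]_a^2\le2NB\cdot\frac N\gamma\sum_{\tau=t}^{t+B-1}\sum_{i,j}m_{ij}(\tau)\,[\mathbf x_{\tau+1,i}-\mathbf x_{\tau,j}]_a^2 .$$
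Multiply by $\kappa$, sum over $a$, and apply Lemma 1. □

*Proof of Theorem 1.* Put $\mathbf u_t=\mathbf 1_{\mathcal A_t^*}$. For $t\le T$, put $\boldsymbol\ell_t=\nabla F_t(\mathbf 0)$ and $r_t=\alpha f_t(\mathcal A_t^*)-\mathbb E[f_t(\mathcal A_t)]$. Every round satisfies
$$r_t\le f_t(\mathcal A_t^*)\le\langle\boldsymbol\ell_t,\mathbf u_t\rangle\le GR .$$
This settles the rounds with $M\eta_t>GR$. Since the step sizes are nonincreasing, the remaining rounds, if there are any, form an interval $t_0\le t\le T$.

**Bounding one round.** Let $\mathbf p_t=\sum_i\mathbf x_{t,i}\odot\mathbf 1_{\mathcal V_i}\in\mathcal C$. It agrees with $\mathbf x_{t,i}$ on $\mathcal V_i$ and differs from it entrywise by at most $\boldsymbol\delta_t$. We have
$$\begin{aligned}r_t&\le\mathbb E\big\langle\nabla\widehat F_t(\mathbf p_t),\mathbf u_t-\mathbf p_t\big\rangle\\&\le\mathbb E\Big[\sum_i\langle\mathbf g_{t,i},\mathbf u_t-\mathbf x_{t,i}\rangle+N\langle\boldsymbol\ell_t,\boldsymbol\delta_t\rangle\Big]\\&\le\mathbb E\Big[\sum_i\langle\mathbf g_{t,i},\mathbf u_t-\mathbf x_{t+1,i}\rangle+(N+1)\langle\boldsymbol\ell_t,\boldsymbol\delta_t\rangle\Big].\end{aligned}\tag{7}$$
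The first line follows from Lemma 2(a) and (b), conditionally on the policies at round $t$. For the second line, replace $\nabla\widehat F_t(\mathbf p_t)$ by $\nabla\widehat F_t(\mathbf x_{t,i})$ on each block $\mathcal V_i$. By Lemma 2(c) and $\|\mathbf u_t-\mathbf p_t\|_1\le2N$, this costs at most $N\langle\boldsymbol\ell_t,\boldsymbol\delta_t\rangle$. Then use $\mathbb E[\mathbf g_{t,i}\mid\mathbf x_{t,i}]=\nabla\widehat F_t(\mathbf x_{t,i})\odot\mathbf 1_{\mathcal V_i}$. The third line holds because $\mathbf x_{t+1,i}-\mathbf x_{t,i}\le\boldsymbol\delta_t$, while (2) gives $\mathbf 0\le\mathbf g_{t,i}\le\boldsymbol\ell_t\odot\mathbf 1_{\mathcal V_i}$.

**Absorbing the disagreement.** Young's inequality, Lemma 4 and the monotonicity of the step sizes give
$$(N+1)\langle\boldsymbol\ell_t,\boldsymbol\delta_t\rangle\le(N+1)G\|\boldsymbol\delta_t\|\le M\eta_t+\frac{\gamma\|\boldsymbol\delta_t\|^2}{4N^2B^2\eta_t}\le M\eta_t+\frac1B\sum_{\tau=t}^{t+B-1}\frac{Q_\tau}{\eta_\tau}.$$
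Insert this into (7) and sum over $t_0\le t\le T$. Each $\tau$ lies in at most $B$ windows, and $\mathbf g_{t,i}=\mathbf 0$ for $t>T$. With $T'=T+B-1$, we obtain
$$\begin{aligned}\sum_{t=t_0}^T(r_t-M\eta_t)&\le\mathbb E\sum_{t=t_0}^{T'}\Big(\sum_i\langle\mathbf g_{t,i},\mathbf u_t-\mathbf x_{t+1,i}\rangle+\frac{Q_t}{\eta_t}\Big)\\&\le\mathbb E\sum_{t=t_0}^{T'}\frac{\Phi_t(\mathbf u_t)-\Phi_{t+1}(\mathbf u_t)}{\eta_t},\end{aligned}\tag{8}$$
where the last step is Lemma 3.

**Telescoping.** This is the usual summation for dynamic regret (Zinkevich, 2003), which the source paper also uses. Let $\varphi_t=\Phi_t(\mathbf u_t)$. Assumption 3 and $\sum_iw_{t,i}=N$ give
$$0\le\varphi_t\le NKD\le NR^2,\qquad \Phi_{t+1}(\mathbf u_t)\ge\varphi_{t+1}-KNC_2|\mathcal A_{t+1}^*\Delta\mathcal A_t^*| .$$
Summation by parts gives
$$\sum_{t=t_0}^{T'}\frac{\varphi_t-\varphi_{t+1}}{\eta_t}\le\frac{\varphi_{t_0}}{\eta_{t_0}}+\sum_{t=t_0+1}^{T'}\varphi_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\le\frac{NR^2}{\eta_T}.$$
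The symmetric differences vanish for $t\ge T$. Hence the right side of (8) is at most the sum of the first two terms of (5). Adding the rounds $t<t_0$ completes the proof. □

## C PROOF OF THEOREM 2

The last line of (6) is nonnegative. By Theorem 1, it suffices to show that round $t$ contributes at least $\min\{GR,M\eta_t\}$ to the second line of (6).

Since $N\ge2$, we have $N^B\ge NB$, and so
$$1-\lambda\le1-\lambda^B=N^{-NB}\le(NB)^{-2}.$$
Let $\theta=\lambda^{t-1}\in(0,1]$. Using $\lambda<1$ and $\eta_s\ge\eta_t$ for $s<t$, the contribution of round $t$ is at least
$$\frac{8N^2G}\gamma\Big(\theta R+\frac{1-\theta}{1-\lambda}\,G\eta_t\Big)\ge\theta\,GR+(1-\theta)\,\frac{8N^4B^2G^2}\gamma\,\eta_t\ge\min\{GR,\,M\eta_t\}.$$
Here we also used $\gamma\le1$ and $(N+1)^2\le8N^2$. □
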